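\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On a Short Proof of the Poly-Quadratic Detectability Test\\
for Polytopic LPV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meijer, Dolk and Heemels showed that the inequalities $\bar P_i\succ0$,
$\bar P_i-A_i^\top\bar P_jA_i+C^\top C\succ0$ are sufficient for
poly-quadratic detectability of a discrete-time polytopic linear
parameter-varying system with constant input and output matrices, and
necessary if the system is strictly polytopic. We prove this theorem,
including its observer gain, using only the Cauchy--Schwarz inequality,
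convexity and the triangle inequality. Transposing the argument gives their
stabilizability test in a form with a uniform margin.
\end{abstract}

\section{Introduction}
For a discrete-time linear time-invariant (LTI) system $x_{k+1}=Ax_k+Bu_k$,
$y_k=Cx_k$, one can decide whether an observer or a stabilizing feedback
exists without searching for a gain. Detectability and stabilizability are
equivalent to solvability of, respectively,
\begin{equation}\label{eq:lti}
  P-A^\top PA+C^\top C\succ0
  \qquad\text{and}\qquad
  S-ASA^\top+BB^\top\succ0
\end{equation}
in positive-definite matrices $P$ and $S$~\cite{Hespanha}. Meijer, Dolk and
Heemels~\cite{MDH26} carried these tests over to linear parameter-varying
(LPV) systems
\begin{equation}\label{eq:sys}
  x_{k+1}=A(p_k)x_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with state $x_k\in\mathbb R^{n_x}$, input $u_k\in\mathbb R^{n_u}$, output
$y_k\in\mathbb R^{n_y}$ and constant $B$ and $C$. The parameter moves freely
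in a nonempty set $\mathbb P\subseteq\mathbb R^{n_p}$, and $\mathcal P$
denotes the set of all sequences $\bm p=\{p_k\}_{k\in\mathbb N}$ in
$\mathbb P$. We adopt their setting throughout.

\begin{assumption}
There are points $v_i\in\mathbb R^{n_p}$ and continuous weights
$\xi_i\colon\mathbb P\to[0,1]$, $i\in\mathcal N=\{1,\dots,N\}$, with
$\sum_i\xi_i(\pi)=1$ and $\sum_i\xi_i(\pi)v_i=\pi$ for every
$\pi\in\mathbb P$.
\end{assumption}

\begin{definition}
We call~\eqref{eq:sys} \emph{polytopic} if $A(\pi)=\sum_i\xi_i(\pi)A_i$ on
$\mathbb P$ for fixed matrices $A_i$. We call it \emph{strictly polytopic}
if, moreover, for each $i\in\mathcal N$ some $\pi_i\in\mathbb P$ has
$\xi_i(\pi_i)=1$.
\end{definition}

For such systems, poly-quadratic Lyapunov functions~\cite{DB} lead to linear
matrix inequalities (LMIs) for observer design that contain the gain among
their unknowns~\cite{HDM,PO}. The main theorem of~\cite{MDH26}, which is
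Theorem~\ref{thm:det} below, eliminates the gain. It already appears, for
compact $\mathbb P$, in the preprint~\cite{MDH23}. The proof in~\cite{MDH26},
the simplest we know of, takes six Schur complements and a congruence
transformation. It also invokes the projection lemma~\cite{GA} and a
parameter-dependent version of Finsler's lemma~\cite{IKB}.

In this note we prove the same theorem without any of these tools, by reading
the LMIs as a contraction between two norms. Sufficiency then follows from
one application of the Cauchy--Schwarz inequality and averaging, and necessity
from one application of the triangle inequality and rescaling. The individual
estimates are known for LTI systems. The first is a property of the Kalman
measurement update~\cite{AM}, which Tuna uses to prove convergence of an
observer~\cite[proof of Theorem~2]{Tuna}. The second is the output-injection
estimate from the theory of input/output-to-state stability, in the form used
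by Kn\"ufer and M\"uller~\cite[proof of Theorem~6]{KM}. Averaging over pairs
of vertices is taken from~\cite{DB,MDH26}. Our contribution is to show that
these steps alone prove the whole theorem.

The same two estimates characterize poly-quadratic stabilizability of
polytopic systems (Theorem~\ref{thm:stab}). This recovers the sufficiency
part of~\cite[Theorem~2]{MDH26} for compact $\mathbb P$, and its necessity
part for strictly polytopic systems. The Appendix shows that neither
hypothesis can simply be omitted.

\medskip\noindent\textbf{Notation.}
We write $\mathbb N=\{0,1,\dots\}$, and $\mathbb S^n$ and
$\mathbb S^n_{\succ0}$ for the symmetric and the symmetric positive-definite
$n\times n$ matrices. The Euclidean norm and the matrix norm it induces are
both denoted by $\|\cdot\|$. For $M\succ0$, we set
$\|x\|_M=(x^\top Mx)^{1/2}$. The Moore--Penrose inverse of $B$ is
$B^\dagger$. The indices $i$ and $j$ always range over $\mathcal N$.

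\section{Parameter-sequence-dependent systems}
As in~\cite{MDH26}, gains may depend on time and on the whole parameter
sequence. The error and closed-loop dynamics therefore have the form
\begin{equation}\label{eq:psd}
  x_{k+1}=\mathcal A(k,\bm p)x_k .
\end{equation}
The three definitions in this section are those of~\cite{MDH26}.

\subsection{Stability notion}
\begin{definition}\label{def:qs}
For $\bar P_i\in\mathbb S^{n_x}$, let
\begin{equation}\label{eq:V}
  V(\pi,x)=x^\top P(\pi)x,\qquad P(\pi)=\sum_i\xi_i(\pi)\bar P_i .
\end{equation}
We call $V$ a \emph{poly-quadratic Lyapunov function} (poly-QLF)
for~\eqref{eq:psd} if there are $a_1,a_2,a_3>0$ with
\[
  a_1\|x\|^2\leqslant V(p_k,x)\leqslant a_2\|x\|^2,\qquad
  V(p_{k+1},\mathcal A(k,\bm p)x)\leqslant V(p_k,x)-a_3\|x\|^2
\]
for all $k$, $\bm p$ and $x$. A system with a poly-QLF is
\emph{poly-quadratically stable} (poly-QS).
\end{definition}

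Equivalently, $P(\pi)\succcurlyeq a_1I$ on $\mathbb P$ for some $a_1>0$, and
there is a $\rho\in[0,1)$ such that
\begin{equation}\label{eq:contr}
  \|\mathcal A(k,\bm p)x\|_{P(p_{k+1})}\leqslant\rho\,\|x\|_{P(p_k)}
  \quad\text{for all }k,\ \bm p,\ x .
\end{equation}
Indeed, take $\rho^2=1-a_3/a_2$ in one direction, and
$a_2=\max_i\|\bar P_i\|$, $a_3=(1-\rho^2)a_1$ in the other.

\subsection{Detectability notion}
The observer $\hat x_{k+1}=A(p_k)\hat x_k+Bu_k+L(k,\bm p)(C\hat x_k-y_k)$
has estimation error $e_k=\hat x_k-x_k$, which obeys
\begin{equation}\label{eq:err}
  e_{k+1}=\bigl(A(p_k)+L(k,\bm p)C\bigr)e_k .
\end{equation}

\begin{definition}
A polytopic system~\eqref{eq:sys} is \emph{poly-Q detectable} if some gain
$L\colon\mathbb N\times\mathcal P\to\mathbb R^{n_x\times n_y}$
makes~\eqref{eq:err} poly-QS.
\end{definition}

\subsection{Stabilizability notion}
The feedback $u_k=K(k,\bm p)x_k$ produces the closed loop
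\begin{equation}\label{eq:cl}
  x_{k+1}=\bigl(A(p_k)+BK(k,\bm p)\bigr)x_k .
\end{equation}

\begin{definition}
A polytopic system~\eqref{eq:sys} is \emph{poly-Q stabilizable} if some gain
$K\colon\mathbb N\times\mathcal P\to\mathbb R^{n_u\times n_x}$
makes~\eqref{eq:cl} poly-QS.
\end{definition}

Neither $L$ nor $K$ is assumed to be bounded, continuous or causal.

\section{Main results}

\subsection{Poly-Q detectability test}

\begin{theorem}[{\cite[Theorem~1]{MDH26}}]\label{thm:det}
Let~\eqref{eq:sys} be polytopic. If matrices
$\bar P_i\in\mathbb S^{n_x}_{\succ0}$ satisfy
\begin{equation}\label{eq:lmi}
  \bar P_i-A_i^\top\bar P_jA_i+C^\top C\succ0
  \quad\text{for all }i,j\in\mathcal N,
\end{equation}
then~\eqref{eq:sys} is poly-Q detectable. More precisely,~\eqref{eq:V} is a
poly-QLF for~\eqref{eq:err} with
\begin{equation}\label{eq:L}
  L(k,\bm p)=-\sum_i\xi_i(p_k)A_i(\bar P_i+C^\top C)^{-1}C^\top .
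\end{equation}
Conversely, if~\eqref{eq:sys} is strictly polytopic and poly-Q detectable,
then such matrices $\bar P_i$ exist.
\end{theorem}

\begin{proof}
The finitely many strict inequalities~\eqref{eq:lmi} survive when
$\bar P_i+C^\top C$ is multiplied by a number slightly below $1$. Hence, for
$\bar P_i\succ0$, they hold if and only if there is a $\rho\in[0,1)$ with
\begin{equation}\label{eq:norm}
  \|A_iz\|_{\bar P_j}\leqslant\rho\,\|z\|_{\bar P_i+C^\top C}
  \quad\text{for all }i,\ j,\ z .
\end{equation}

\underline{Sufficiency:} Fix $k$, $\bm p$ and $e_k$, and put
\[
  H_i=\bar P_i+C^\top C,\qquad
  z_i=e_k-H_i^{-1}C^\top Ce_k=H_i^{-1}\bar P_ie_k .
\]
The gain~\eqref{eq:L} gives $e_{k+1}=\sum_i\xi_i(p_k)A_iz_i$. By the
Cauchy--Schwarz inequality and $\bar P_i\preccurlyeq H_i$,
\begin{equation}\label{eq:cs}
  \|z_i\|_{H_i}^2=z_i^\top\bar P_ie_k
  \leqslant\|z_i\|_{H_i}\|e_k\|_{\bar P_i},
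  \qquad\text{so}\qquad
  \|z_i\|_{H_i}\leqslant\|e_k\|_{\bar P_i}.
\end{equation}
Convexity of $\|\cdot\|_{\bar P_j}^2$, followed by~\eqref{eq:norm}
and~\eqref{eq:cs}, yields
\[
  V(p_{k+1},e_{k+1})
  \leqslant\sum_{i,j}\xi_i(p_k)\xi_j(p_{k+1})\|A_iz_i\|_{\bar P_j}^2
  \leqslant\rho^2\sum_i\xi_i(p_k)\|e_k\|_{\bar P_i}^2
  =\rho^2V(p_k,e_k).
\]
This is~\eqref{eq:contr}, and $P(\pi)\succcurlyeq a_1I$ holds with
$a_1=\min_i\lambda_{\min}(\bar P_i)>0$.

\underline{Necessity:} Let some $L$ make~\eqref{eq:err} poly-QS, with $P$ and
$\rho$ as in~\eqref{eq:contr}. Strict polytopicity gives $A_i=A(\pi_i)$ and
$\bar P_i=P(\pi_i)\succ0$. Let $L_{ij}=L(0,\bm p)$ for
$\bm p=(\pi_i,\pi_j,\pi_j,\dots)$, and let
$\ell=\max_{i,j}\|\bar P_j^{1/2}L_{ij}\|$. Since
$A_iz=(A_i+L_{ij}C)z-L_{ij}Cz$, the triangle inequality and~\eqref{eq:contr}
give
\[
  \|A_iz\|_{\bar P_j}\leqslant\rho\,\|z\|_{\bar P_i}+\ell\,\|Cz\| .
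\]
Multiply by an $\varepsilon>0$ with $\rho+\varepsilon\ell<1$ to obtain
\begin{equation}\label{eq:scale}
  \|A_iz\|_{\varepsilon^2\bar P_j}
  \leqslant\rho\,\|z\|_{\varepsilon^2\bar P_i}+\varepsilon\ell\,\|Cz\|
  \leqslant(\rho+\varepsilon\ell)\,\|z\|_{\varepsilon^2\bar P_i+C^\top C}.
\end{equation}
This is~\eqref{eq:norm} for the matrices $\varepsilon^2\bar P_i$ and the
factor $\rho+\varepsilon\ell$.
\end{proof}

The proof explains why the gain is polytopic and depends on $p_k$ only, as
pointed out in~\cite[Remark~1]{MDH26}. The vector $z_i$ is the error left by
a Kalman measurement update with prior information matrix $\bar P_i$ and unit
noise covariance. This update does not involve the next vertex $j$. The
observer performs one such update per vertex, propagates it by $A_i$, and
averages the results. For $N=1$ the theorem reduces to the first test
in~\eqref{eq:lti}.

\begin{remark}
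The sufficiency argument preserves the factor $\rho$, and the necessity
argument increases it by an arbitrarily small amount. So, for a strictly
polytopic and poly-Q detectable system, the infimum of $\rho$
in~\eqref{eq:contr} over all observer gains and poly-QLFs equals the infimum
of $\rho$ in~\eqref{eq:norm} over all $\bar P_i\succ0$.
\end{remark}

\subsection{Poly-Q stabilizability test}
The argument can be transposed. For $P,Q\succ0$ and a square matrix $F$,
\begin{equation}\label{eq:dual}
  \|Fx\|_Q\leqslant\rho\|x\|_P\ \text{ for all }x
  \quad\Longleftrightarrow\quad
  \|F^\top w\|_{P^{-1}}\leqslant\rho\|w\|_{Q^{-1}}\ \text{ for all }w,
\end{equation}
because $Q^{1/2}FP^{-1/2}$ and its transpose have the same norm. This leads
to the following version of~\cite[Theorem~2]{MDH26}.

\begin{theorem}\label{thm:stab}
A polytopic system~\eqref{eq:sys} is poly-Q stabilizable if and only if there
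are $\bar P_i\in\mathbb S^{n_x}$, $a_1>0$ and $\rho\in[0,1)$ such that $P$
in~\eqref{eq:V} and $S(\pi)=P(\pi)^{-1}$ satisfy
\begin{equation}\label{eq:stab}
  P(\pi)\succcurlyeq a_1I,\qquad
  A(\pi)S(\pi)A(\pi)^\top\preccurlyeq\rho^2\bigl(S(\pi_+)+BB^\top\bigr)
  \quad\text{for all }\pi,\pi_+\in\mathbb P .
\end{equation}
When this holds,~\eqref{eq:V} is a poly-QLF for~\eqref{eq:cl} with
\begin{equation}\label{eq:K}
  K(k,\bm p)=-B^\top\bigl(S(p_{k+1})+BB^\top\bigr)^{-1}A(p_k).
\end{equation}
\end{theorem}

\begin{proof}
Abbreviate $A=A(\pi)$, $S=S(\pi)$, $S_+=S(\pi_+)$ and $H=S_++BB^\top$. The
second inequality in~\eqref{eq:stab} says that
$\|A^\top w\|_S\leqslant\rho\|w\|_H$ for all $w$.

\underline{Sufficiency:} Take $\pi=p_k$ and $\pi_+=p_{k+1}$.
With~\eqref{eq:K}, the closed-loop matrix is $F=S_+H^{-1}A$. Thus
$F^\top w=A^\top z$, where $z=H^{-1}S_+w$. As in~\eqref{eq:cs}, we have
$\|z\|_H^2=z^\top S_+w\leqslant\|z\|_H\|w\|_{S_+}$. Therefore
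$\|F^\top w\|_S\leqslant\rho\|z\|_H\leqslant\rho\|w\|_{S_+}$,
and~\eqref{eq:dual} gives~\eqref{eq:contr}.

\underline{Necessity:} Let some $K$ make~\eqref{eq:cl} poly-QS, with $P$,
$a_1$, $a_2$ as in Definition~\ref{def:qs} and $\rho$ as in~\eqref{eq:contr}.
Given $\pi,\pi_+\in\mathbb P$, let $F=A+BK(0,\bm p)$ for
$\bm p=(\pi,\pi_+,\pi_+,\dots)$. Since $BB^\dagger B=B$, we have $A=F-BG$
with $G=B^\dagger(F-A)$. The Lyapunov inequalities give
$\|F\|\leqslant\sqrt{a_2/a_1}$ and $S\preccurlyeq a_1^{-1}I$, so
\[
  \|S^{1/2}G^\top\|\leqslant\ell
  :=a_1^{-1/2}\,\|B^\dagger\|\Bigl(\sqrt{a_2/a_1}+\max_i\|A_i\|\Bigr).
\]
The constant $\ell$ does not depend on $\pi$ or $\pi_+$. The triangle
inequality,~\eqref{eq:contr} and~\eqref{eq:dual} give
$\|A^\top w\|_S\leqslant\rho\|w\|_{S_+}+\ell\|B^\top w\|$. Choose
$\varepsilon>0$ with $\rho+\varepsilon\ell<1$. As in~\eqref{eq:scale},
\[
  \|A^\top w\|_{\varepsilon^2S}
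  \leqslant(\rho+\varepsilon\ell)\,\|w\|_{\varepsilon^2S_++BB^\top}.
\]
Hence~\eqref{eq:stab} holds for $\varepsilon^{-2}\bar P_i$,
$\varepsilon^{-2}a_1$ and $\rho+\varepsilon\ell$.
\end{proof}

In~\cite[Theorem~2]{MDH26}, the condition is instead that there exist
$\bar P_i$ with
\begin{equation}\label{eq:strict}
  \bar P_i\succ0\ \text{ for all }i,\qquad
  S(\pi_+)-A(\pi)S(\pi)A(\pi)^\top+BB^\top\succ0
  \ \text{ for all }\pi,\pi_+\in\mathbb P .
\end{equation}

\begin{corollary}\label{cor:strict}
Let~\eqref{eq:sys} be polytopic.
\begin{enumerate}
\item[(a)] If $\mathbb P$ is compact and~\eqref{eq:strict} holds,
then~\eqref{eq:V} is a poly-QLF for~\eqref{eq:cl} with the gain~\eqref{eq:K}.
\item[(b)] If~\eqref{eq:sys} is strictly polytopic and poly-Q stabilizable,
then~\eqref{eq:strict} has a solution.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The ratio $\|A(\pi)^\top w\|_{S(\pi)}/\|w\|_{S(\pi_+)+BB^\top}$ is
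continuous and smaller than $1$ on the compact set given by
$\pi,\pi_+\in\mathbb P$ and $\|w\|=1$. Let $\rho<1$ be its maximum.
Then~\eqref{eq:stab} holds with $a_1=\min_i\lambda_{\min}(\bar P_i)$.

(b) A solution of~\eqref{eq:stab} satisfies~\eqref{eq:strict}, because
$\bar P_i=P(\pi_i)\succ0$ and $(1-\rho^2)(S(\pi_+)+BB^\top)\succ0$.
\end{proof}

\begin{remark}
The statement of~\cite[Theorem~2]{MDH26} includes neither compactness nor
strict polytopicity, although compactness is a standing assumption
in~\cite{MDH23}. Examples~\ref{ex:compact} and~\ref{ex:strict} in the
Appendix show that (a) and (b) fail when these hypotheses are deleted. This
is the reason for using~\eqref{eq:stab} in Theorem~\ref{thm:stab}.
Example~\ref{ex:vertex} shows that checking~\eqref{eq:strict} at the vertices
alone is not sufficient, a question left open
after~\cite[Corollary~1]{MDH26}. None of this affects Theorem~\ref{thm:det},
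which holds exactly as stated in~\cite{MDH26}.
\end{remark}

\section{Conclusions}
Once the poly-Q detectability LMIs are written as the
contraction~\eqref{eq:norm}, the estimate~\eqref{eq:cs} proves their
sufficiency for polytopic systems, and~\eqref{eq:scale} proves their
necessity for strictly polytopic systems. No elimination lemma or block
matrix is needed. The transposed estimates give the stabilizability
test~\eqref{eq:stab}.

\begin{thebibliography}{99}
\bibitem{AM}
B.~D.~O. Anderson and J.~B. Moore.
\emph{Optimal Filtering}. Prentice-Hall, 1979.

\bibitem{DB}
J.~Daafouz and J.~Bernussou.
Parameter dependent Lyapunov functions for discrete time systems with time
varying parametric uncertainties.
\emph{Syst. Control Lett.}, 43:355--359, 2001.

\bibitem{DAJJ}
M.~Della Rossa, T.~Alves Lima, M.~Jungers and R.~M. Jungers.
Graph-based conditions for feedback stabilization of switched and LPV
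systems. arXiv:2306.11548, 2023.

\bibitem{GA}
P.~Gahinet and P.~Apkarian.
A linear matrix inequality approach to $H_\infty$ control.
\emph{Int. J. Robust Nonlinear Control}, 4(4):421--448, 1994.

\bibitem{HDM}
W.~P.~M.~H. Heemels, J.~Daafouz and G.~Millerioux.
Observer-based control of discrete-time LPV systems with uncertain
parameters. \emph{IEEE Trans. Autom. Control}, 55(9):2130--2135, 2010.

\bibitem{Hespanha}
J.~P. Hespanha.
\emph{Linear Systems Theory}. Princeton University Press, 2nd edition, 2018.

\bibitem{IKB}
J.~Y. Ishihara, H.~T.~M. Kussaba and R.~A. Borges.
Existence of continuous or constant Finsler's variables for
parameter-dependent systems.
\emph{IEEE Trans. Autom. Control}, 62(8):4187--4193, 2017.

\bibitem{KM}
S.~Kn\"ufer and M.~A. M\"uller.
Time-discounted incremental input/output-to-state stability.
arXiv:2004.14836, 2020.

\bibitem{MDH23}
T.~J. Meijer, V.~S. Dolk and W.~P.~M.~H. Heemels.
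Efficient Lyapunov-based stabilizability and detectability tests: From LTI to
LPV systems. arXiv:2303.10633, 2023.

\bibitem{MDH26}
T.~J. Meijer, V.~S. Dolk and W.~P.~M.~H. Heemels.
On poly-quadratic stabilizability and detectability of polytopic LPV systems.
arXiv:2602.01337, 2026.

\bibitem{PO}
A.~P. Pandey and M.~C. de Oliveira.
On the necessity of LMI-based design conditions for discrete time LPV
filters. \emph{IEEE Trans. Autom. Control}, 63(9):3187--3188, 2018.

\bibitem{Tuna}
S.~E. Tuna.
A dual pair of optimization-based formulations for estimation and control.
arXiv:1307.1671, 2013.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Examples concerning stabilizability}
The proofs above do not use these examples. In each of them $N=2$, the
parameter is scalar, the $\xi_i$ are the barycentric coordinates on
$[v_1,v_2]$, and $A_i=A(v_i)$.

\begin{example}[Compactness in Corollary~\ref{cor:strict}(a)]
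\label{ex:compact}
Let $n_x=1$, $A(\pi)=\pi$, $B=0$, $\mathbb P=[0,1)$ and $(v_1,v_2)=(0,1)$.
Then $\bar P_1=\bar P_2=1$ satisfies~\eqref{eq:strict}. However,
applying~\eqref{eq:contr} to constant sequences would force
$\pi\leqslant\rho<1$ for all $\pi\in[0,1)$. So the system is not poly-Q
stabilizable.
\end{example}

The other two examples share the data
\[
  A(\pi)=\begin{bmatrix}2&\pi\\0&0\end{bmatrix},\qquad
  B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
  \Sigma_s=\begin{bmatrix}1&-2s\\-2s&21/5\end{bmatrix}\succ0
  \quad(s=\pm1).
\]
For $s,t\in\{-1,1\}$, we have
\begin{equation}\label{eq:ex}
  \Sigma_t-A(s)\Sigma_sA(s)^\top+BB^\top
  =\begin{bmatrix}4/5&-2t\\-2t&26/5\end{bmatrix}\succ0,
\end{equation}
since the diagonal is positive and the determinant is $4/25$.

\begin{example}[Strict polytopicity in Corollary~\ref{cor:strict}(b)]
\label{ex:strict}
Let $\mathbb P=\{-1,1\}$ and $(v_1,v_2)=(-2,2)$. By~\eqref{eq:ex}, the affine
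function $P$ with $P(\pm1)=\Sigma_{\pm1}^{-1}$ satisfies~\eqref{eq:stab} for
some $a_1>0$ and $\rho<1$. So the system is poly-Q stabilizable.

Now suppose that some $\bar P_1,\bar P_2$ satisfy~\eqref{eq:strict}, and put
$W=(\bar P_1+\bar P_2)^{-1}\succ0$. All weights equal $1/4$ or $3/4$, so
$\tfrac43W\preccurlyeq S(\pm1)\preccurlyeq4W$. The top-left entry
of~\eqref{eq:strict} with $\pi=s$ then gives
\[
  4W_{11}>\tfrac43\,(4W_{11}+4sW_{12}+W_{22}),\qquad s=\pm1 .
\]
Averaging over $s$ yields $4W_{11}>\tfrac{16}{3}W_{11}$, a contradiction.
\end{example}

\begin{example}[The vertex inequalities are not sufficient]\label{ex:vertex}
Let $\mathbb P=[-1,1]$ and $(v_1,v_2)=(-1,1)$, so that $\mathbb P$ is compact
and the system is strictly polytopic. By~\eqref{eq:ex}, the matrices
$\bar S_i=\Sigma_{v_i}$ satisfy
$\bar S_j-A_i\bar S_iA_i^\top+BB^\top\succ0$ for all $i,j$. This is the
necessary condition of~\cite[Corollary~1]{MDH26}. Yet for $p_k\equiv0$ the
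first state component doubles at every step, whatever the input. So the
system is not poly-Q stabilizable. A related gap between switched and LPV
stabilizability is known when $B$ varies, see~\cite[Remark~4]{DAJJ} and the
work of Blanchini et al.\ cited there. Here $B$ is constant, and the gap
arises because the gain may depend on $p_{k+1}$.
\end{example}

\end{document}
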